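# The Stochastic Selective Projection Method: A Counterexample and a Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Lin, and Shi stated that their stochastic selective projection method converges almost surely to a solution of a constrained pseudomonotone variational inequality. This statement is false: for a noise-free, strongly monotone problem with two linear constraints, the method diverges from every initial point. We give a short proof of a corrected theorem. We keep their assumptions (solvability, pseudomonotonicity, Lipschitz samples with second moments, and batch sizes with $\sum_kN_k^{-1/2}<\infty$) and remove their stopping test. Almost sure convergence then holds for the original iteration if the mean mapping vanishes on the solution set, for an iteration with refined half-spaces if Slater's condition holds or the constraints are affine, and for the iteration with exact projections without further conditions. The only probabilistic estimate needed is the variance of a sample mean. We also show that, under the original assumptions alone, no deterministic method that sees the constraints only through values and subgradients can always converge to a solution.

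**Keywords.** Counterexample; Extragradient method; Selective projection; Stochastic variational inequality.

## 1. Introduction

Given convex functions $c_1,\dots,c_m:\mathbb R^n\to\mathbb R$, put $c=\max_ic_i$ and $X=\{x:c(x)\le0\}$. Given a random vector $\xi$ and a measurable mapping $f(x,\xi)\in\mathbb R^n$, put $F(x)=\mathbb E[f(x,\xi)]$. The constrained stochastic variational inequality problem (SVIP) asks for $x^*\in X$ with
$$\langle F(x^*),x-x^*\rangle\ge0,\quad\forall x\in X.\tag{1.1}$$
Its solution set is written $X^*$. Two difficulties arise: $F$ is known only through samples, and projecting onto $X$ may be expensive.

For the first difficulty, Jiang and Xu [1] used stochastic approximation. Iusem et al. [2] analyzed an extragradient method with growing batches and later added a line search [3]. The line search evaluates a sample mean at a point depending on the same sample, and they controlled this correlated error by empirical process theory. Recently, Xiao et al. [4, Lemma 3.5] controlled it more simply, by comparison with a noise-free trial point. They work with exact projections, a compact feasible set, a uniform Lipschitz constant, and bounded variance.

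For the second difficulty, Fukushima [5] replaced $X$ by a subgradient half-space, and He and Tian [6] built this half-space from one selected constraint. Bello Cruz and Díaz Millán [7] used an inner loop of projections onto pairs of half-spaces. Such methods produce infeasible points $y$, and Díaz Millán [8, Example 4.6] pointed out that the inequality $\langle F(y),y-x^*\rangle\ge0$ can fail at these points. Yao et al. [9] studied related limitations of methods based on linearized constraints.

Wang, Lin, and Shi [10] combined selective projections with growing batches and an adaptive step size. Their main result [10, Theorem 3.1] asserts almost sure (a.s.) convergence to a point of $X^*$. **That theorem is false, so it cannot be proved at its stated strength.** The passage from (3.11) to (3.12) in [10] uses the inequality just mentioned at a trial point that need not be feasible. Example 4.1 shows that the conclusion itself fails. Theorem 4.1 shows that no other deterministic use of constraint values and subgradients can restore it without an additional assumption.

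Our replacement is Theorem 3.1. It proves convergence of the original iteration whenever the missing inequality eventually holds, and the same argument covers two modified iterations. The comparison point in the proof is that of [4]. What we add is to divide each sampling error by $1+\|x\|$. The resulting errors are a.s. summable before anything is known about the iterates, so the rest is a deterministic argument of the classical kind due to Korpelevich [11]. This removes the empirical process bound, the conditional $L^p$ estimates, and the Robbins–Siegmund theorem used in [10], without the boundedness assumptions of [4].

Section 2 contains the assumptions and two elementary lemmas. The algorithm and its convergence proof are in Section 3, the negative results in Section 4, and closing comments in Section 5.

## 2. Preliminaries

For a nonempty closed convex set $T$, we write $d(\cdot,T)$ for the distance to $T$ and $\Pi_T$ for the projection. The projection is nonexpansive, and
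$$\langle w-\Pi_Tw,\ z-\Pi_Tw\rangle\le0,\quad\forall w\in\mathbb R^n,\ z\in T.\tag{2.1}$$

For $x\in\mathbb R^n$, select an index $i$ with $c_i(x)=c(x)$ and a subgradient $v\in\partial c_i(x)$, and set
$$C(x)=\{z:c(x)+\langle v,z-x\rangle\le0\}.$$
The selections may follow any measurable rule. The subgradient inequality gives $X\subset C(x)$. Also, $c(x)\le\|v\|\|z-x\|$ for $z\in C(x)$. Subgradients of a finite convex function are bounded on bounded sets [12, Theorem 24.7]. Hence, for every bounded sequence $\{u_j\}$,
$$u_j'\in C(u_j)\ \text{ and }\ u_j'-u_j\to0\quad\Longrightarrow\quad\limsup_jc(u_j)\le0.\tag{2.2}$$

The first lemma is the standard extragradient inequality, which goes back to [11].

**Lemma 2.1.** *If $y=\Pi_T(x-a)$, $x^+=\Pi_T(x-b)$, and $z\in T$, then*
$$\|x^+-z\|^2\le\|x-z\|^2-\|x-y\|^2+\|a-b\|^2-2\langle b,y-z\rangle.$$

*Proof.* By (2.1), $\langle x-b-x^+,z-x^+\rangle\le0$ and $\langle x-a-y,x^+-y\rangle\le0$. Equivalently,
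$$\begin{aligned}
\|x^+-z\|^2&\le\|x-z\|^2-\|x-x^+\|^2-2\langle b,x^+-z\rangle,\\
0&\le\|x-x^+\|^2-\|x-y\|^2-\|x^+-y\|^2+2\langle a,x^+-y\rangle.
\end{aligned}$$
Add these and use $2\langle a-b,x^+-y\rangle-\|x^+-y\|^2\le\|a-b\|^2$. □

The next two assumptions are those of [10], with the weakest moment exponent allowed there, $p=2$. They are in force throughout Sections 2 and 3.

**Assumption 2.1.** For almost every $\xi$, the mapping $f(\cdot,\xi)$ is $\mathscr L(\xi)$-Lipschitz on $\mathbb R^n$. Moreover, $\mathbb E[\mathscr L(\xi)^2]<\infty$, and $\mathbb E\|f(x_*,\xi)\|^2<\infty$ for some $x_*$.

**Assumption 2.2.** The set $X^*$ is nonempty, and $F$ is pseudomonotone on $\mathbb R^n$: $\langle F(x),y-x\rangle\ge0$ implies $\langle F(y),y-x\rangle\ge0$.

By Assumption 2.1, $F$ is Lipschitz with constant $L=\mathbb E[\mathscr L(\xi)]$. Since $\|f(x,\xi)\|\le\|f(x_*,\xi)\|+\mathscr L(\xi)\|x-x_*\|$, there is a constant $\sigma$ with $\mathbb E\|f(x,\xi)\|^2\le\sigma^2(1+\|x\|)^2$ for all $x$.

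Fix positive integers $N_k$ with $\sum_kN_k^{-1/2}<\infty$. Let $\xi_{j,k}$ ($k\ge1$, $1\le j\le N_k$) be independent copies of $\xi$, and let $\mathscr F_k$ be generated by the batches before the $k$th. Define
$$H_k(x)=\frac1{N_k}\sum_{j=1}^{N_k}f(x,\xi_{j,k}),\qquad L_k=\frac1{N_k}\sum_{j=1}^{N_k}\mathscr L(\xi_{j,k}),\qquad\varepsilon_k(x)=\frac{\|H_k(x)-F(x)\|}{1+\|x\|}.$$
Almost surely, every $H_k$ is $L_k$-Lipschitz. The following lemma contains all the probability that we need.

**Lemma 2.2.** *Let $u_k$ be an $\mathscr F_k$-measurable random vector for each $k$. Then, a.s., $\sum_k\varepsilon_k(u_k)<\infty$ and $\sup_kL_k<\infty$.*

*Proof.* The variance formula for a sample mean gives $\mathbb E[\varepsilon_k(x)^2]\le\sigma^2/N_k$ for every fixed $x$. The $k$th batch is independent of $u_k$, so $\mathbb E[\varepsilon_k(u_k)]\le\sigma/\sqrt{N_k}$. Likewise, $\mathbb E|L_k-L|\le(\mathbb E[\mathscr L(\xi)^2]/N_k)^{1/2}$. Thus $\sum_k(\varepsilon_k(u_k)+|L_k-L|)$ has finite expectation and is a.s. finite. □

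## 3. Stochastic Selective Projection Algorithm

We state the iteration of [10] together with two variants. They differ only in the set onto which they project.

---

**Algorithm 1**

**Initialization.** Choose $x_1\in\mathbb R^n$, $\alpha_1>0$, $\delta,\rho\in(0,1)$, and one of the rules (S), (R), (E). For $k=1,2,\dots$, perform the following steps.

**Step 1.** Form $C(x_k)$. Then draw the $k$th batch and put $w_k=x_k-\alpha_kH_k(x_k)$.

**Step 2.** Define $T_k$ by the chosen rule.

- **(S)** *Selective:* $T_k=C(x_k)$.
- **(R)** *Refined:* start with $T=C(x_k)$. While $u=\Pi_Tw_k$ satisfies $c(u)>1/N_k$, replace $T$ by $C(u)\cap\{z:\langle w_k-u,z-u\rangle\le0\}$. Let $T_k$ be the final $T$.
- **(E)** *Exact:* $T_k=X$.

**Step 3.** Compute
$$y_k=\Pi_{T_k}w_k,\qquad x_{k+1}=\Pi_{T_k}(x_k-\alpha_kH_k(y_k)).$$

**Step 4.** Put $\alpha_{k+1}=\alpha_k$ if
$$\alpha_k\|H_k(x_k)-H_k(y_k)\|\le\rho\|x_k-y_k\|,\tag{3.1}$$
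and $\alpha_{k+1}=\delta\alpha_k$ otherwise.

---

**Remark 3.1.** Rule (S) is the iteration of [10], where our $y_k$ is called $y_{k+1}$. The test (3.1) uses the current batch, as in [10, (3.7)]. In [10], $\alpha_1$ is determined by a preliminary batch, and conditioning on that batch gives our initialization.

**Remark 3.2.** The algorithm in [10] stops when $y_k=x_k$. We omit this test because it can return a wrong answer. Take $n=m=1$, $c(x)=x-2$, $x_1=1$, and $f(x,\xi)=x-\xi$ with $\xi=\pm1$ equally likely. Then $X^*=\{0\}$, but $y_1=x_1$ with probability $2^{-N_1}$.

**Remark 3.3.** The loop in (R) is Haugazeau's construction [13]; see [7] for a related inner loop. It projects only onto intersections of at most two half-spaces, which can be done explicitly. For this rule we shall assume that, for some $\kappa$,
$$d(y,X)\le\kappa(1+\|y\|)\max\{c(y),0\},\quad\forall y\in\mathbb R^n.\tag{3.2}$$
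The algorithm does not use $\kappa$. The bound is classical in two cases. If every $c_i$ is affine, it holds even without the factor $1+\|y\|$, by Hoffman's theorem [14]. It also holds under Slater's condition, that is, if $c(s)<0$ for some $s$. Indeed, if $c(y)>0$ and $t=c(y)/(c(y)-c(s))$, then $y+t(s-y)\in X$ by convexity. Hence $d(y,X)\le c(y)\|y-s\|/|c(s)|$.

**Lemma 3.1.** *The loop in (R) terminates, and $X\subset T_k$ under each rule.*

*Proof.* Only (R) needs an argument. By (2.1) and induction, every set $T$ in the loop contains $X$. The successive projections $u_0,u_1,\dots$ therefore satisfy $\|u_j-w_k\|\le d(w_k,X)$. Since $\langle w_k-u_j,u_{j+1}-u_j\rangle\le0$,
$$\|u_{j+1}-u_j\|^2\le\|u_{j+1}-w_k\|^2-\|u_j-w_k\|^2.$$
In an infinite loop, summation would give $u_{j+1}-u_j\to0$. As $u_{j+1}\in C(u_j)$, (2.2) would then contradict $c(u_j)>1/N_k$. □

Lemma 2.2 does not apply to $y_k$, which depends on the current batch. As in [4], we compare it with a noise-free point. Let $S_k=C(x_k)$ under (S) and $S_k=X$ under (R) or (E), and define
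$$z_k=\Pi_{S_k}(x_k-\alpha_kF(x_k)),\qquad e_k=N_k^{-1/2}+\varepsilon_k(x_k)+\varepsilon_k(z_k),\qquad r_k=1+\|x_k\|.$$
Both $x_k$ and $z_k$ are $\mathscr F_k$-measurable. By Lemma 2.2, there is an event $\Omega_0$ of probability one on which $\sum_ke_k<\infty$ and every $H_k$ is Lipschitz with constant $\Lambda=\sup_kL_k<\infty$.

In the remaining proofs of this section, we fix an outcome in $\Omega_0$. Constants, including those in $O(\cdot)$, may depend on the outcome and on a chosen solution, but not on $k$.

**Lemma 3.2.** *Assume (3.2) if rule (R) is used. On $\Omega_0$, the vectors $y_k$ and $z_k$ are $O(r_k)$, and*
$$y_k-z_k=O(e_kr_k),\qquad H_k(y_k)-F(y_k)=O(e_kr_k).$$

*Proof.* We have $F(x_k)=O(r_k)$, $\|H_k(x_k)-F(x_k)\|\le e_kr_k$, and $\alpha_k\le\alpha_1$. Thus $w_k=O(r_k)$. The sets $T_k$ and $S_k$ all contain a fixed point of $X$, so nonexpansiveness gives $y_k,z_k=O(r_k)$. It also gives
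$$\|\Pi_{S_k}w_k-z_k\|\le\alpha_1e_kr_k.$$
Under (S) and (E), $y_k=\Pi_{S_k}w_k$. Under (R), put $p=\Pi_Xw_k=\Pi_{S_k}w_k$. Applying (2.1) to $T_k$ and then to $X$ yields
$$\|y_k-p\|^2\le\langle w_k-p,y_k-p\rangle\le\langle w_k-p,y_k-\Pi_Xy_k\rangle\le d(w_k,X)\,d(y_k,X).$$
The right-hand side is $O(r_k^2/N_k)$, by (3.2) and $c(y_k)\le1/N_k$. So $y_k-z_k=O(e_kr_k)$ under every rule. Finally,
$$\|H_k(y_k)-F(y_k)\|\le e_k(1+\|z_k\|)+(\Lambda+L)\|y_k-z_k\|=O(e_kr_k).\qquad\square$$

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\sum_kN_k^{-1/2}<\infty$. Outside an event of probability zero, $\{x_k\}$ converges to a point of $X^*$ and $\sum_k\|x_k-y_k\|^2<\infty$ in each of the following cases.*

*(i) Rule (S) is used, and the outcome is such that, for every $x^*\in X^*$,*
$$\langle F(y_k),y_k-x^*\rangle\ge0\quad\text{for all sufficiently large }k.\tag{3.3}$$

*(ii) Rule (R) is used, and (3.2) holds.*

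*(iii) Rule (E) is used.*

*Proof.* The test (3.1) succeeds whenever $\alpha_k\Lambda\le\rho$, and each failure multiplies the step size by $\delta$. Hence there are finitely many failures. For all large $k$, (3.1) holds and $\alpha_k$ equals a constant $\alpha>0$.

Fix any $x^*\in X^*$. In cases (ii) and (iii), $z_k\in X$, so (1.1) and pseudomonotonicity give $\langle F(z_k),z_k-x^*\rangle\ge0$. By Lemma 3.2 and the Lipschitz continuity of $F$, replacing $z_k$ by $y_k$ changes this product by $O(e_kr_k^2)$. In case (i), we have (3.3) instead. In every case, replacing $F(y_k)$ by $H_k(y_k)$ costs a further $O(e_kr_k^2)$. Thus, for all large $k$,
$$\langle H_k(y_k),y_k-x^*\rangle\ge-O(e_kr_k^2).$$

Put $V_k=1+\|x_k-x^*\|^2$, so that $r_k^2=O(V_k)$. Apply Lemma 2.1 with $T=T_k$, $a=\alpha H_k(x_k)$, $b=\alpha H_k(y_k)$, and $z=x^*$. By (3.1), there is a constant $M$ such that, for all large $k$,
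$$V_{k+1}\le(1+Me_k)V_k-(1-\rho^2)\|x_k-y_k\|^2.\tag{3.4}$$
Since $\prod_k(1+Me_k)<\infty$, the sequence $\{V_k\}$ is bounded, say by $B$. By (3.4), the nonnegative sequence $V_k+MB\sum_{j\ge k}e_j$ eventually decreases by at least $(1-\rho^2)\|x_k-y_k\|^2$ at each step. Therefore $\sum_k\|x_k-y_k\|^2<\infty$, and $\|x_k-x^*\|$ converges for every $x^*\in X^*$.

Take a subsequence along which $x_k\to\bar x$. Along it, $y_k\to\bar x$, $z_k\to\bar x$, and $H_k(x_k)\to F(\bar x)$. The limit lies in $X$: use $z_k\in X$ in cases (ii) and (iii), and $y_k\in C(x_k)$ with (2.2) in case (i). For $z\in X\subset T_k$ and large $k$, (2.1) gives
$$\langle x_k-y_k-\alpha H_k(x_k),\ z-y_k\rangle\le0.$$
In the limit, $\langle F(\bar x),z-\bar x\rangle\ge0$, so $\bar x\in X^*$. Hence $\|x_k-\bar x\|$ converges, and the subsequence shows that its limit is zero. □

Condition (3.3) is the inequality that [10] uses without justification. It can be guaranteed by a condition on the problem alone.

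**Corollary 3.1.** *Under the standing assumptions, the iteration with rule (S) converges a.s. to a solution if $F=0$ on $X^*$. This is the case whenever some solution lies in the interior of $X$.*

*Proof.* If $F(x^*)=0$, pseudomonotonicity gives $\langle F(y),y-x^*\rangle\ge0$ for all $y\in\mathbb R^n$. So (3.3) holds. Now let $\hat x$ be an interior solution and let $x^*\in X^*$. From $\langle F(\hat x),x^*-\hat x\rangle\ge0$ we get $\langle F(x^*),x^*-\hat x\rangle\ge0$. Thus $\hat x$, like $x^*$, minimizes $\langle F(x^*),\cdot\rangle$ over $X$. A linear function with an interior minimizer is zero, so $F(x^*)=0$. □

The same proof yields a rate for almost every outcome. We do not claim the rate in expectation stated in [10, Theorem 3.2].

**Theorem 3.2.** *In each case of Theorem 3.1, outside an event of probability zero,*
$$\min_{1\le k\le K}\|x_k-y_k\|^2=o(1/K).$$

*Proof.* The minimum is at most $\frac2K\sum_{k>K/2}\|x_k-y_k\|^2$, and the tail of a convergent series tends to zero. □

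## 4. Counterexamples

We first show that Theorem 3.1(i) fails if (3.3) is dropped.

**Example 4.1.** In $\mathbb R^2$, take
$$f(x,\xi)=F(x)=x+(1,1),\qquad c_1(s,t)=-s,\qquad c_2(s,t)=-t.$$
Then $X=\mathbb R^2_+$ and $X^*=\{0\}$. The mapping is strongly monotone and $1$-Lipschitz, there is no noise, and the constraint gradients are nonzero. All assumptions of [10] hold, as does Slater's condition.

Run rule (S) with any initial point and any parameters. Write $x_k=(s,t)$. By symmetry, suppose that $c_1$ is selected, so that $s\le t$. Then $y_k$ has a nonnegative first coordinate, and its second coordinate is $t-\alpha_k(t+1)$. Either $s\le-\frac12$ or $t>-\frac12$, so
$$\|x_k-y_k\|\ge\max\{-s,\ \alpha_k(t+1)\}\ge\tfrac12\min\{1,\alpha_k\}.\tag{4.1}$$
In particular, the stopping test of [10] is never met. The test (3.1) reduces to $\alpha_k\le\rho$, so $\alpha_k$ eventually equals some $\alpha\in(0,\rho]$. From then on, nonexpansiveness gives $\|x_{k+1}-y_k\|\le\alpha\|x_k-y_k\|$, and hence
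$$\|x_{k+1}-x_k\|\ge(1-\alpha)\|x_k-y_k\|\ge\tfrac12\alpha(1-\alpha)>0.$$
Thus $\{x_k\}$ does not converge, which disproves [10, Theorem 3.1]. Inequality (4.1) also disproves [10, Lemma 3.3 and Theorem 3.2].

For a check by hand, take $\alpha_1=\rho=\frac12$ and $x_1=(-\frac14,0)$. The iteration has period two:

| $k$ | $x_k$ | $y_k$ | $x_{k+1}$ | $\langle F(y_k),y_k-x^*\rangle$ |
|---|---|---|---|---|
| odd | $(-\frac14,0)$ | $(0,-\frac12)$ | $(0,-\frac14)$ | $-\frac14$ |
| even | $(0,-\frac14)$ | $(-\frac12,0)$ | $(-\frac14,0)$ | $-\frac14$ |

Test 1 in [10] could not reveal this failure. There $F$ vanishes at the unique solution, so Corollary 3.1 applies.

One may ask whether a better choice of half-spaces would make an assumption such as (3.2) unnecessary. To answer this, fix a known mapping $F$ and let $m=1$. A *local method* is a deterministic rule that, for $j=1,2,\dots$, chooses a query point $q_j$ and an estimate $p_j$ from the earlier answers $(c(q_i),\partial c(q_i))$, $i<j$. For noise-free $f$, Algorithm 1 with (S) or (R) is a local method when its subgradients are chosen deterministically from these answers. In that case $p_j$ is the latest iterate. The next proof uses the resisting oracle technique of Nemirovski and Yudin [15].

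**Theorem 4.1.** *Let $f=F\equiv(0,1,0)$ on $\mathbb R^3$. For every local method, there is a convex $1$-Lipschitz function $c$ such that $X=\{c\le0\}$ is nonempty and compact, and $\{p_j\}$ does not converge to a point of $X^*$. This problem satisfies Assumptions 2.1 and 2.2.*

*Proof.* The solutions are the minimizers of the second coordinate over $X$. Both assumptions therefore hold whenever $X$ is nonempty and compact. For $l\ge0$, define
$$K_l=\{(s,t):|s|\le1,\ -3^{-l}(2+(-1)^ls)\le t\le0\}.$$
The lower edge of $K_l$ has heights in $[-3^{1-l},-3^{-l}]$, so $K_{l+1}\subset K_l$. The unique lowest point of $K_l$ has $s=(-1)^l$.

Start with $l_0=0$, $I_0=[0,1]$, and $g_0=0$. At stage $j\ge1$, let $q_j,p_j$ be the choices of the method after the answers $(g_i(q_i),\partial g_i(q_i))$, $1\le i<j$. Put $l_j=l_{j-1}+1$ if the first coordinate of $p_j$ is within $\frac12$ of $(-1)^{l_{j-1}}$, and $l_j=l_{j-1}$ otherwise. Choose a closed interval $I_j\subset I_{j-1}$ of positive length that misses the third coordinate of $q_j$. Set
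$$D_j=K_{l_j}\times I_j,\qquad g_j=\max\{g_{j-1},\ \eta_jd(\cdot,D_j)\},$$
where $\eta_j\in(0,1]$ is so small that
$$\eta_jd(q_i,D_j)\le\tfrac12g_i(q_i),\quad1\le i<j.\tag{4.2}$$
This is possible because $q_i\notin D_i$, and hence $g_i(q_i)>0$.

Let $c=\sup_j\eta_jd(\cdot,D_j)$. The nested compact convex sets $D_j$ have a nonempty intersection. Thus $c$ is finite, convex, and $1$-Lipschitz, and $X=\bigcap_jD_j$. By (4.2), the continuous function $\sup_{j>i}\eta_jd(\cdot,D_j)$ is strictly smaller than $g_i$ at $q_i$. So $c=g_i$ in a neighborhood of $q_i$. By induction, the method applied to $c$ produces exactly the points $q_j,p_j$ above.

If $l_j\to\infty$, the first coordinate of $p_j$ comes within $\frac12$ of each of $1$ and $-1$ infinitely often, so $\{p_j\}$ diverges. Otherwise $l_j$ eventually equals some $l$, and $X=K_l\times\bigcap_jI_j$. Every solution then has first coordinate $(-1)^l$, while the first coordinate of $p_j$ eventually stays at least $\frac12$ away from this value. □

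## 5. Conclusion

The convergence theorem of [10] fails because a trial point in the selected half-space need not be feasible. Under the assumptions of [10], one short argument proves almost sure convergence for the original iteration when $F$ vanishes on $X^*$, for refined half-spaces under the error bound (3.2), and for exact projections in general. By Theorem 4.1, deterministic methods based on constraint values and subgradients need some additional assumption, although (3.2) need not be the weakest one. The refined rule has a cost: its inner loop may use many constraint evaluations, and we have not studied its efficiency.

## References

[1] H. Jiang, H. Xu, Stochastic approximation approaches to the stochastic variational inequality problem, IEEE Trans. Automat. Control 53 (2008), 1462–1475.

[2] A.N. Iusem, A. Jofré, R.I. Oliveira, P. Thompson, Extragradient method with variance reduction for stochastic variational inequalities, SIAM J. Optim. 27 (2017), 686–724.

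[3] A.N. Iusem, A. Jofré, R.I. Oliveira, P. Thompson, Variance-based extragradient methods with line search for stochastic variational inequalities, SIAM J. Optim. 29 (2019), 175–206.

[4] Z. Xiao, U.V. Shanbhag, Y. Xie, Stochastic linesearch methods for stochastic variational inequality problems: parameter-free schemes and non-monotone variants, arXiv:2610.41065, 2026.

[5] M. Fukushima, A relaxed projection method for variational inequalities, Math. Program. 35 (1986), 58–70.

[6] S.N. He, H.L. Tian, Selective projection methods for solving a class of variational inequalities, Numer. Algorithms 80 (2019), 617–634.

[7] J.Y. Bello Cruz, R. Díaz Millán, A relaxed-projection splitting algorithm for variational inequalities in Hilbert spaces, J. Global Optim. 65 (2016), 597–614.

[8] R. Díaz Millán, A projection-free algorithm for variational inequalities in Hilbert spaces with strong convergence, arXiv:2606.17640, 2026.

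[9] Y. Yao, L.O. Jolaoso, Y. Shehu, J.-C. Yao, Primal methods for constrained variational inequalities: optimal rates, feasibility trade-offs, and lower bounds, arXiv:2609.32981, 2026.

[10] S. Wang, R. Lin, Y. Shi, A stochastic selective projection method for solving a constrained stochastic variational inequality problem, J. Appl. Numer. Optim. 4 (2022), 341–355.

[11] G.M. Korpelevich, The extragradient method for finding saddle points and other problems, Ekonomika i Mat. Metody 12 (1976), 747–756.

[12] R.T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, 1970.

[13] Y. Haugazeau, Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes, Thèse, Université de Paris, 1968.

[14] A.J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952), 263–265.

[15] A.S. Nemirovski, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.
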